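# The Catline and Sign Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The catline of Hubert and Rousseeuw has regression depth at least $n/3$. We ask whether it is also deep for the *simplicial* regression depth, which counts the triples of residuals with alternating signs. At any data set with distinct $x$-values and no three collinear points, we show that this depth is at least $2/9-O(1/n)$. No line estimator can guarantee a larger constant. The result extends to polynomial regression with $p$ coefficients, through a curve that bisects each pair of adjacent groups out of $p+1$. Asymptotically, this one curve attains the best possible worst-case $K$-sign depth for all $3\le K\le p+1$ with $K\equiv p+1 \pmod 2$. We determine the optimal guarantee for every $3\le K\le p+1$, and for data in general position we obtain it exactly at infinitely many sample sizes. For the upper bound we prove a conjecture of Leckey, Malcherczyk, Horn and Müller on the largest $K$-sign depth of residuals with a given number of runs.

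*Keywords and phrases:* Alternating signs; Chebyshev polynomial; Ham sandwich cut; Polynomial regression; Simplicial depth.

*AMS classification numbers:* 62J05, 62G35, 52C35

## 1 Introduction

Take $n$ points in the plane and split them by their $x$-values into thirds $L$, $M$ and $R$. The *catline* of Hubert and Rousseeuw (1998) bisects both $L\cup M$ and $M\cup R$. They proved that its regression depth is always at least $n/3$. They also considered the simplicial regression depth, and observed in their Theorem 5 that the catline maximizes it when the data lie on a convex or concave curve. How deep is the catline in this second sense at other data?

In this paper we show that convex data are the worst case. The same holds in polynomial regression of any degree, where the data $y=x^p$ take over the role of the convex curve. We treat not only simplicial depth but the $K$-sign depths of Leckey et al. (2023), and obtain an exact max-min theorem. Its lower bound says that balancing the signs over $k$ groups creates at least as many alternating $K$-tuples as $k$ equal runs do, when $K\equiv k\pmod 2$. Its upper bound says that $k$ runs can never do better than $k$ equal runs. The latter statement was conjectured by Leckey et al., who proved it for $K=3$.

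Section 2 recalls sign depth. Section 3 introduces the polynomial version of the catline and bounds its depth from below. Section 4 proves the conjecture on runs. Section 5 combines the two bounds and relates them to selection theorems in geometry. The proofs are collected in the Appendix.

## 2 Sign depth

Throughout, $Z_n=\{(x_j,y_j);\ j=1,\dots,n\}$ is a data set with $x_1<\dots<x_n$, and $p\ge2$. A *fit* is a polynomial $g$ of degree less than $p$, and its residuals are $r_j=y_j-g(x_j)$. The data are in *general position* if no fit passes through $p+1$ of them.

**Definition 1.** Let $A_K(g,Z_n)$ be the number of tuples $j_1<\dots<j_K$ whose residuals are nonzero and alternate in sign. The **$K$-sign depth** of $g$ is
$$depth_K(g,Z_n)=\binom nK^{-1}A_K(g,Z_n).$$

For a word $s$ in the letters $+$ and $-$, we likewise write $A_K(s)$ for the number of alternating subsequences of length $K$. For $K=p+1$, Definition 1 gives the simplicial regression depth of Rousseeuw and Hubert (1999), up to the treatment of zero residuals (see Kustosz et al. 2016).

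In the population case we call a distribution $H$ of $(X,Y)$ *regular* if $X$ has no atoms and the graph of every fit has probability zero. Then $depth_K(g,H)$ is the probability that $K$ independent observations, sorted by $x$, have alternating residual signs.

For $1\le K\le k$ with $K\equiv k \pmod 2$ we put
$$c(k,K)=\frac{2k}{k+K}\binom{(k+K)/2}{K}$$
and
$$\delta(k,K)=\frac{K!\,c(k,K)}{k^K}=2^{1-K}\prod_{\substack{0<j<K\\ j\equiv K\ (\mathrm{mod}\ 2)}}\Big(1-\frac{j^2}{k^2}\Big).\tag{2.1}$$
We will see that a word made of $k$ runs of length $m$ has $A_K=c(k,K)m^K$, so its depth tends to $\delta(k,K)$ as $m\to\infty$. For $K\ge3$, the constant $\delta(k,K)$ increases strictly with $k$. Its limit $2^{1-K}$ is the depth for independent fair signs. Note also that $c(k,k)=1$ and $\delta(k,k)=k!/k^k$.

## 3 The catcurve

Let $3\le k\le n$ and $m=\lfloor n/k\rfloor$. Divide the observations into consecutive groups $I_1,\dots,I_k$, each of size $m$ or $m+1$. A polynomial *bisects* a set of observations if at most half of their residuals are positive and at most half are negative.

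**Definition 2.** A **catcurve of order $k$** is a polynomial of degree at most $k-2$ that bisects $I_i\cup I_{i+1}$ for all $i=1,\dots,k-1$.

The catline is the case $k=3$. For a regular $H$ and $k\le p+1$ we use the same definition, with consecutive intervals $I_i$ of probability $1/k$.

Call a word **$(a,b)$-balanced** if it consists of $k$ consecutive segments, of which the $i$-th contains at least $a$ letters of sign $(-1)^{i-1}$ and at least $b$ letters of the opposite sign.

**Theorem 1.** *Every data set has a catcurve of order $k$. It can be chosen so that, after suitable signs are given to its zero residuals, the word of residual signs is $(a,b)$-balanced with $a+b=m$. Every regular $H$ has a catcurve of each order $3\le k\le p+1$.*

Taking one letter from each segment of a balanced word yields $a^k+b^k$ alternating $k$-tuples. This can be as small as $2^{1-k}m^k$. The next theorem shows that the tuples which use some segment more than once always make up the difference, whatever the order of the letters within the segments.

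**Theorem 2.** *If a word $s$ with $k$ segments is $(a,b)$-balanced, then*
$$A_K(s)\ge c(k,K)(a+b)^K$$
*for all $1\le K\le k$ with $K\equiv k\pmod 2$.*

**Theorem 3.** *The following statements hold simultaneously for all $3\le K\le k$ with $K\equiv k \pmod 2$.*

*(a) Every catcurve $g$ of order $k$ with $\nu\le m$ zero residuals satisfies*
$$A_K(g,Z_n)\ge c(k,K)(m-\nu)^K.$$

*(b) If $k\le p+1$ and $Z_n$ is in general position, then arbitrarily close to the catcurve of Theorem 1 there is a fit $g$ with*
$$A_K(g,Z_n)\ge c(k,K)\,m^K.$$

*(c) If $k\le p+1$ and $H$ is regular, then every catcurve $g$ of order $k$ satisfies $depth_K(g,H)\ge\delta(k,K)$.*

**Corollary 1.** *If $n\ge6$ and no three observations are collinear, every catline has at least $(\lfloor n/3\rfloor-2)^3$ alternating triples of residuals. Its simplicial depth is therefore at least $2/9-O(1/n)$.*

(Theorem 5 of Hubert and Rousseeuw gives the value $(1/3)^3$ at convex curves. With the normalization of Definition 1 this becomes $3!\,(1/3)^3=2/9$.)

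**Example: other lines.** For data on a strictly convex curve, the line of Brown and Mood (1951) has runs of relative lengths $(\frac14,\frac12,\frac14)$, so its simplicial depth tends to $3/16$. The resistant line (see Johnstone and Velleman 1985) has runs $(\frac16,\frac23,\frac16)$, which gives only $1/9$.

**Example: regression depth is not enough.** Suppose the first third of the residuals are positive and the others alternate. The regression depth is then $n/3+O(1)$, but the simplicial depth tends to
$$\tfrac{8}{27}\cdot\tfrac14+\tfrac49\cdot\tfrac14=\tfrac5{27}<\tfrac29.$$
So Corollary 1 is not a consequence of the known bound on the regression depth of the catline.

## 4 Residuals with few runs

A word with $B$ runs of lengths $q_1,\dots,q_B$ has $A_K=P_{K,B}(q)$, where
$$P_{K,B}(q)=\sum q_{i_1}\cdots q_{i_K}$$
and the sum is over all $i_1<\dots<i_K$ whose consecutive differences are odd. For $K=B$ this is a single product, and the arithmetic-geometric mean inequality gives its maximum. For general $K$ the maximizers are as conjectured by Leckey et al. (2023).

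**Theorem 4.** *Let $3\le K\le B$, and let $q_1,\dots,q_B>0$ have sum $1$.*

*(a) If $B\equiv K\pmod 2$, then $K!\,P_{K,B}(q)\le\delta(B,K)$. Equality holds iff all $q_i=1/B$.*

*(b) If $B\not\equiv K\pmod 2$, then $K!\,P_{K,B}(q)\le\delta(B-1,K)$. Equality holds iff*
$$q_1+q_B=q_2=\dots=q_{B-1}=1/(B-1).$$

The proof treats all $K$ together. The numbers $P_{K,B}(q)$ are, up to sign, the coefficients of the discriminant of a periodic Jacobi operator. We show that Chebyshev polynomials have the largest coefficients among all suitably normalized polynomials with the oscillation property of such a discriminant.

## 5 Optimality

**Theorem 5.** *Let $3\le K\le p+1$, and let $k$ be the element of $\{p,p+1\}$ with the parity of $K$.*

*(a) Fix any $x_1<\dots<x_n$ with $n\ge k$. Then*
$$c(k,K)\Big\lfloor\frac nk\Big\rfloor^K\ \le\ \min_{y}\ \max_g\ A_K(g,Z_n)\ \le\ c(k,K)\Big(\frac nk\Big)^K,$$
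*where the minimum is over all responses for which $Z_n$ is in general position. In particular, the min-max is known exactly when $k$ divides $n$.*

*(b) Over regular distributions,*
$$\min_H\ \max_g\ depth_K(g,H)=\delta(k,K).$$
*The minimum is attained whenever $X$ has no atoms and $Y=X^p$. The catcurve of order $k$ reaches at least this value at every regular $H$.*

Table 1: The best depth that can be guaranteed with $p$ coefficients.

| $p$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|
| 2 | 2/9 | – | – |
| 3 | 2/9 | 3/32 | – |
| 4 | 6/25 | 3/32 | 24/625 |
| 5 | 6/25 | 1/9 | 24/625 |
| 6 | 12/49 | 1/9 | 120/2401 |
| $\infty$ | 1/4 | 1/8 | 1/16 |

Thus two catcurves suffice for all $3\le K\le p+1$, one for each parity. No single fit can serve both parities. Indeed, at $Y=X^p$ the equality cases of Theorem 4 require $p+1$ equal runs for one parity, and exclude them for the other.

**Remark.** Each observation defines the hyperplane $\{g;\ g(x_j)=y_j\}$ in the $p$-dimensional space of fits. A fit lies inside the simplex bounded by $p+1$ of these hyperplanes iff the corresponding residuals alternate. The case $K=p+1$ of Theorem 5 is therefore a selection theorem, with sharp constant $(p+1)!/(p+1)^{p+1}$, for hyperplanes whose normals lie on the moment curve.

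Selection theorems for general hyperplanes are studied by Bárány and Pach (2014). For point sets in $\mathbb R^p$, Gromov (2010) obtained the constant $2p/((p+1)(p+1)!)$, and Bukh et al. (2010) showed that $(p+1)!/(p+1)^{p+1}$ cannot be exceeded. For $p=2$, the mere existence of a line of depth $2/9$ is the dual counterpart of the theorem of Boros and Füredi (1984), and we claim no novelty for it. Bukh (2006) proved that theorem by means of an equipartition, which is the closest earlier idea to Theorem 2.

These results concern the existence of a deep point, for $K=p+1$. Theorem 3 shows that a prescribed estimator is deep, and that it is so for the smaller $K$ of the same parity as well. We make no claim about simplicial depth in general multiple regression, where it is not given by alternating signs.

## 6 Appendix: Proofs

We count subsequences by products of triangular matrices, a device familiar from Parikh matrices (Mateescu et al. 2001). With an indeterminate $z$, put
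$$U(q)=\begin{pmatrix}1&qz\\0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad V(q)=JU(q)J,$$
$$F(q)=U(q)J=\begin{pmatrix}qz&1\\1&0\end{pmatrix}.$$
For a word $s$, let $M(s)$ be the product obtained by replacing each $+$ by $U(1)$ and each $-$ by $V(1)$. Expand this product by choosing from each factor either the identity or the off-diagonal term. A choice contributes iff the chosen letters alternate. The first row of $M(s)$ counts the subsequences starting with $+$, and the second row those starting with $-$. Even lengths appear on the diagonal and odd lengths off it. Hence, for $K\ge1$,
$$A_K(s)=[z^K]\operatorname{tr}\big(M(s)J^K\big),\tag{6.1}$$
where $[z^K]$ denotes the coefficient of $z^K$. The same expansion of $U(q_1)V(q_2)U(q_3)\cdots=F(q_1)\cdots F(q_B)J^B$ gives
$$P_{K,B}(q)=[z^K]\operatorname{tr}\big(F(q_1)\cdots F(q_B)J^{B+K}\big).\tag{6.2}$$

If a $2\times 2$ matrix has trace $u$ and determinant $-1$, its $k$-th power has trace $\Lambda_k(u)$. Here $\Lambda_0=2$, $\Lambda_1=u$ and $\Lambda_{k+1}=u\Lambda_k+\Lambda_{k-1}$ are the Lucas polynomials, and it is classical that $[u^K]\Lambda_k=c(k,K)$. Applying this to $F(m)$ gives $P_{K,k}(m,\dots,m)=c(k,K)m^K$, as stated in Section 2.

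**Proof of Theorem 1:** Let $\psi_\varepsilon(t)=\max(-1,\min(1,t/\varepsilon))$. The pairs $(\lambda,g)$ with $\lambda\in\mathbb R$ and $\deg g\le k-2$ form a space of dimension $k$. On its unit sphere, the map
$$(\lambda,g)\mapsto\Big(\sum_{j\in I_i\cup I_{i+1}}\psi_\varepsilon\big(\lambda y_j-g(x_j)\big)\Big)_{i=1,\dots,k-1}$$
is odd and continuous. By the Borsuk-Ulam theorem it has a zero.

Let $\varepsilon\to0$ along a suitable subsequence. We obtain $(\lambda,g)\ne0$ and numbers $\sigma_j\in[-1,1]$, with $\sigma_j$ equal to the sign of $\lambda y_j-g(x_j)$ whenever the latter is nonzero, such that
$$(-1)^{i-1}\sum_{j\in I_i}\sigma_j=d\qquad(i=1,\dots,k)\tag{6.3}$$
for a common value $d$.

Suppose $\lambda=0$. After changing all signs we may assume $d\ge0$. Then each $I_i$ contains an index $j$ with $(-1)^{i-1}\sigma_j\ge 0$, and hence $(-1)^{i}g(x_j)\ge0$. The divided difference of $g$ at these $k$ points is zero, and all its terms have the same weak sign. So $g$ has $k$ zeros, which gives $g=0$, a contradiction.

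We may thus normalize to $\lambda=1$. The $\sigma_j$ sum to zero over each $I_i\cup I_{i+1}$, so $g$ is a catcurve.

Let $a_i$ be the number of residuals in $I_i$ with sign $(-1)^{i-1}$, and let $\nu_i$ be the number of zero residuals in $I_i$. By (6.3), the number $\alpha_i=(\#I_i+d)/2$ lies in $[a_i,a_i+\nu_i]$. We can therefore sign the zero residuals so that $I_i$ has exactly $\lfloor\alpha_i\rfloor$ letters of sign $(-1)^{i-1}$.

Put $a=\lfloor(m+d)/2\rfloor$. Some group has size $m$, so $0\le a\le m$. We have $\lfloor\alpha_i\rfloor=a$ if $\#I_i=m$, and $\lfloor\alpha_i\rfloor\in\{a,a+1\}$ if $\#I_i=m+1$. Hence the word is $(a,m-a)$-balanced.

For regular $H$ we use the map with components $E[\operatorname{sgn}(\lambda Y-g(X))\,1_{X\in I_i\cup I_{i+1}}]$, which is continuous by regularity. At a zero with $\lambda=0$, the polynomial $g$ would take strictly alternating signs at points of $I_1,\dots,I_k$. This is impossible, so again $\lambda\neq0$. ∎

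**Proof of Theorem 2:** Deleting letters cannot increase $A_K$, so we may assume that each segment has exactly $a+b$ letters. Multiply the signs in segment $i$ by $(-1)^{i-1}$ and call the result $t_i$. Each $t_i$ has $a$ pluses and $b$ minuses. Reversing the signs of a word conjugates its matrix by $J$, so
$$M(s)J^k=\prod_{i=1}^k\big(M(t_i)J\big).$$

Write $\succeq$ for inequality of all coefficients, in all entries. Let $t_i$ contain $\alpha_i$ subsequences $+-$ and $\beta_i$ subsequences $-+$. Then $\alpha_i+\beta_i=ab$, and
$$M(t_i)J\succeq\begin{pmatrix}az&1+\alpha_iz^2\\1+\beta_iz^2&bz\end{pmatrix}.$$
The right hand side is a convex combination of
$$G_0=\begin{pmatrix}az&1+abz^2\\1&bz\end{pmatrix}\qquad\text{and}\qquad G_1=G_0^{\,t}.$$
All coefficients are nonnegative, and the trace of a product is linear in each factor. By (6.1) it therefore suffices to prove
$$\operatorname{tr}W\succeq\Lambda_k\big((a+b)z\big)\tag{6.4}$$
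for every product $W$ of $k$ factors from $\{G_0,G_1\}$.

Put $u=(a+b)z$ and $v=a^2b^2z^4$. Direct computation gives
$$\operatorname{tr}G_0=\operatorname{tr}G_1=u,\qquad\det G_0=\det G_1=-1,\qquad\operatorname{tr}(G_0G_1)=2+u^2+v.\tag{6.5}$$
We claim that for each formal product $W$ there is a polynomial $f_W$ with nonnegative coefficients such that $\operatorname{tr}W=f_W(u,v)$ for *every* pair of matrices satisfying (6.5). We use induction on the length. Lengths $0$ and $1$ give $2$ and $u$.

Suppose that two cyclically adjacent factors are equal. After a cyclic shift, $W=W'GG$ with $G\in\{G_0,G_1\}$. The Cayley-Hamilton identity $G^2=uG+I$ gives
$$\operatorname{tr}W=u\operatorname{tr}(W'G)+\operatorname{tr}W',$$
and the induction hypothesis applies.

Otherwise $W$ is a cyclic shift of $(G_0G_1)^r$. Call its trace $\tau_r$. Since $\det(G_0G_1)=1$, we have $\tau_0=2$, $\tau_1-\tau_0=u^2+v$ and
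$$\tau_{r+1}-\tau_r=(\tau_r-\tau_{r-1})+(u^2+v)\tau_r.$$
So all $\tau_r$ and all their successive differences are polynomials in $u,v$ with nonnegative coefficients. This proves the claim.

The pair $(G_0,G_0)$ satisfies (6.5) with $v$ replaced by $0$. Hence $f_W(u,0)=\operatorname{tr}G_0^k=\Lambda_k(u)$. Since $f_W(u,v)\succeq f_W(u,0)$ as polynomials in $z$, we obtain (6.4). ∎

**Proof of Theorem 3:** (a) Let $I_i$ contain $a_i$ residuals of sign $(-1)^{i-1}$, $b_i$ of the opposite sign, and $\nu_i$ zeros. Put $d_i=a_i-b_i$. Bisection of $I_i\cup I_{i+1}$ means that $|d_i-d_{i+1}|\le\nu_i+\nu_{i+1}$. Summing these inequalities gives $|d_i-d_j|\le2\nu-\nu_i-\nu_j$ for $i\ne j$. Hence
$$2(a_i+b_j)=(\#I_i-\nu_i)+(\#I_j-\nu_j)+d_i-d_j\ge2(m-\nu).$$
Also $a_i+b_i\ge m-\nu$. The word of nonzero signs is thus $(\min_i a_i,\min_i b_i)$-balanced, with $\min_i a_i+\min_i b_i\ge m-\nu$. Now apply Theorem 2.

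(b) The catcurve $g_0$ of Theorem 1 is a fit, so it has at most $p$ zero residuals. By interpolation there is a fit $h$ whose value at each of these points is minus the sign prescribed in Theorem 1. For small $\varepsilon>0$, the fit $g_0+\varepsilon h$ has exactly the balanced word of signs, and Theorem 2 applies.

(c) By bisection and regularity, $P(X\in I_i,\ (-1)^{i-1}(Y-g(X))>0)$ does not depend on $i$. In a sample of size $n$ from $H$, the signs of the residuals from $g$ therefore form an $(a_n,b_n)$-balanced word with $(a_n+b_n)/n\to1/k$ almost surely. The sample depth is a U-statistic, so it converges to $depth_K(g,H)$. Theorem 2 and (2.1) finish the proof. ∎

**Proof of Corollary 1:** Use Theorem 3(a) with $k=K=3$ and $\nu\le2$. ∎

**Proof of Theorem 4:** Since $F(q_B)JF(q_1)=F(q_B+q_1)$, formula (6.2) shows that for $B\not\equiv K$,
$$P_{K,B}(q)=P_{K,B-1}(q_1+q_B,q_2,\dots,q_{B-1}).$$
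So (b) follows from (a). From now on $B\equiv K$, and $\ell\in\{1,2\}$ has the same parity. Note that $K\ge\ell+2$.

Let $\mathcal C$ be the class of nonconstant real polynomials $D$ such that $D-t$ has only real zeros for every $t\in[-2,2]$.

*Step 1: the discriminant.* Put
$$S_j(x)=\begin{pmatrix}q_jx&-1\\1&0\end{pmatrix},\qquad \Delta(x)=\operatorname{tr}\big(S_1(x)\cdots S_B(x)\big).$$
At $z=\mathrm ix$, conjugation by $\operatorname{diag}(1,-\mathrm i)$ turns $F(q_j)$ into $\mathrm iS_j(x)$. So (6.2) gives
$$\Delta(x)=\sum_{\substack{0\le j\le B\\ j\equiv B\ (\mathrm{mod}\ 2)}}(-1)^{(B-j)/2}P_{j,B}(q)\,x^j,\tag{6.6}$$
with the convention $P_{0,B}=2$.

We have $\Delta\in\mathcal C$. This is a standard fact about periodic Jacobi operators (Teschl 2000, Chapter 7), and we include the argument. Suppose $\Delta(x)=2\cos\varphi$ with $x\in\mathbb C$ and $\varphi\in\mathbb R$. The product of the $S_j(x)$ has determinant $1$, so it has the eigenvalue $e^{\mathrm i\varphi}$. Thus there are $w_0,\dots,w_{B+1}$, with $w_1,\dots,w_B$ not all zero, such that
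$$w_{j-1}+w_{j+1}=q_jxw_j\quad(1\le j\le B),\qquad(w_0,w_1)=e^{\mathrm i\varphi}(w_B,w_{B+1}).$$
Multiply the $j$-th equation by $\bar w_j$ and sum over $j$. Using $w_0\bar w_1=w_B\bar w_{B+1}$ we find
$$x\sum_{j=1}^Bq_j|w_j|^2=2\operatorname{Re}\sum_{j=1}^Bw_{j+1}\bar w_j.$$
Hence $x$ is real.

*Step 2: critical values.* If a nonconstant $f$ has only real zeros, then $(f'/f)'<0$ away from them. So $f(\xi)f''(\xi)<0$ at each real critical point $\xi$ with $f(\xi)\ne0$.

Let $D\in\mathcal C$ have degree $N$, and suppose $|D(\xi)|<2$ at a real critical point. Applying the above to $D-t$, with $t$ slightly above and slightly below $D(\xi)$, gives a contradiction. Hence $D$ has $N$ simple real zeros. Its $N-1$ critical points separate them, and the critical values alternate in sign and have modulus at least $2$.

Conversely, suppose that $\tilde D$ has degree $N$ and the same leading sign as $D$. Suppose also that at each critical point of $D$ it has the same sign as $D$ and modulus at least $2$. Then $\tilde D-t$ changes sign $N$ times for $|t|<2$. By continuity of the zeros, $\tilde D\in\mathcal C$.

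*Step 3: an extremal problem.* Let $\mathcal D$ consist of all $D\in\mathcal C$ of degree at most $B$ that are

- odd and of the form $x+O(x^3)$, if $\ell=1$;
- even and of the form $2-x^2+O(x^4)$, if $\ell=2$.

Write $d_K(D)=|[x^K]D|$, and let $T_N$ be the Chebyshev polynomial of degree $N$. Taking $N$ weights equal to $1$ in Step 1 gives $\Delta=2T_N(x/2)$. Since $c(N,\ell)=(N/\ell)^\ell$, for $K\le N\le B$ with $N\equiv B$ the class $\mathcal D$ contains
$$D_N^*(x)=\pm2T_N\Big(\frac{\ell x}{2N}\Big),\qquad\text{with}\quad d_K(D^*_N)=\frac{\ell^K\delta(N,K)}{K!}.\tag{6.7}$$
We claim that $D_B^*$ is the unique maximizer of $d_K$ on $\mathcal D$.

First, $\mathcal D$ is compact. It is closed by Hurwitz's theorem, because the normalization prevents a constant limit. If $\ell=2$, then $D=2\prod_i(1-\rho_ix^2)$ with $\rho_i>0$ and $\sum\rho_i=1/2$. If $\ell=1$ and $D\ne x$, then $D=x\prod_i(1-\rho_ix^2)$ with $\rho_i>0$. Put $\rho=\sum\rho_i$. Between $0$ and the first positive zero,
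$$D(x)\le xe^{-\rho x^2}\le(2e\rho)^{-1/2}.$$
By Step 2 this bound is at least $2$, so $\rho\le1/(8e)$. In both cases the coefficients of $D$ are bounded.

Let $D$ be a maximizer, of degree $N$. By (6.7) we have $d_K(D)>0$, so $N\ge K$. The positive critical points of $D$ are $\xi_1<\dots<\xi_h$ with $h=(N-\ell)/2$. Suppose that $|D(\xi_j)|>2$ for some $j$, and put
$$R(x)=x^{\ell+2}\prod_{i\ne j}\Big(1-\frac{x^2}{\xi_i^2}\Big).$$
This polynomial has degree $N$ and the parity of $D$. It vanishes at all critical points of $D$ except $\pm\xi_j$, and adding a multiple of it does not affect the normalization. By Step 2, $D+\varepsilon R\in\mathcal D$ for all small $\varepsilon$ of either sign.

Since $\ell+2\le K\le N$, the coefficient of $x^K$ in $R$ is, up to sign, an elementary symmetric function of the positive numbers $\xi_i^{-2}$. It is therefore nonzero. One sign of $\varepsilon$ then increases $d_K$, which is a contradiction.

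So all critical values of $D$ are $\pm2$. (For $\ell=2$ the value at $0$ is $2$ by definition.) Together with the two remaining real zeros of $D^2-4$, the critical points form $N+1$ points of equioscillation on a symmetric interval. By the equioscillation characterization of $T_N$ (Rivlin 1990) and the normalization, $D=D_N^*$. Finally, $\delta(N,K)$ increases strictly with $N$, so $N=B$. This proves the claim.

*Step 4: conclusion.* Put $\gamma=P_{\ell,B}(q)^{1/\ell}$. We have $P_{1,B}(q)=1$ and
$$P_{2,B}(q)=(q_1+q_3+\cdots)(q_2+q_4+\cdots)\le\tfrac14,$$
so $0<\gamma\le1/\ell$. By (6.6), one of the polynomials $\pm\Delta(x/\gamma)$ belongs to $\mathcal D$. Step 3 gives
$$K!\,P_{K,B}(q)\le(\gamma\ell)^K\delta(B,K)\le\delta(B,K).$$
Equality forces $\gamma=1/\ell$ and $\pm\Delta(\ell x)=D_B^*(x)$. Comparing leading coefficients gives $q_1\cdots q_B=B^{-B}$, so all $q_i=1/B$ by the arithmetic-geometric mean inequality. Conversely, equal $q_i$ give equality. ∎

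**Proof of Theorem 5:** The lower bounds follow from Theorem 1 and Theorem 3(b),(c).

For the upper bound in (a), take $y_j=x_j^p$. For any fit $g$, the polynomial $x^p-g(x)$ has at most $p$ zeros. So the data are in general position, and the nonzero residuals form $B\le p+1$ runs of total length at most $n$. If $B<K$ then $A_K=0$. Otherwise Theorem 4 and the monotonicity of $\delta$ give
$$A_K(g,Z_n)\le\frac{\delta(k,K)\,n^K}{K!}=c(k,K)\Big(\frac nk\Big)^K.$$

For (b), let $X$ have no atoms and $Y=X^p$, which makes $H$ regular. For any fit $g$ we have $depth_K(g,H)=K!\,P_{K,B}(q)$. Here $q$ lists the probabilities of the $B\le p+1$ runs, after discarding runs of probability zero and merging neighbors of equal sign. By Theorem 4 this is at most $\delta(k,K)$. ∎
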